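\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\pa}{\mathrm{pa}}

\title{When Do Higher Order Cumulants Identify Causal Structure?\\ An Exact Condition under Nonlinear Latent Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Higher-order cumulants can reveal whether two confounded variables are joined by a causal edge, and which way it points. The existing criteria assume linear effects and independent confounders. We give a necessary and sufficient condition that assumes neither. For a class of additive noise models with latent variables and a finite set of orders, the cumulants of these orders generically identify the causal structure if and only if their attainable values form a Lebesgue null set. Any polynomial constraint on these values yields an explicit criterion. It follows that finitely many cumulants identify the structure in polynomial models with any finite number of latent variables. For $\ell$ additive confounders of degree $d$, the least sufficient order lies between $\ell d$ and $2\ell d+4$. For linear models we determine exactly which sets of orders suffice. With more than two observed variables, we recover all ancestral relations in polynomial models, and the whole graph when the confounding is additive.
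\end{abstract}

\section{Introduction}

When two observed variables $X$ and $Y$ share a hidden cause, their dependence is compatible with an edge $X\to Y$, an edge $Y\to X$, or no edge. Conditional independence tests cannot separate these three structures. In the latent-variable linear non-Gaussian acyclic model (LvLiNGAM), overcomplete independent component analysis can separate them under faithfulness \citep{hoyer,saleh}. \citet{chen24} showed that, with one latent variable, cumulants of order at most five already suffice.

Their theorem has been extended within the linear model. For $\ell$ independent confounders, \citet{schkoda} identify the structure generically from the cumulants up to order
\begin{equation}
\ell+2+\big\lceil(\sqrt{8\ell+17}-3)/2\big\rceil, \label{eq:srd}
\end{equation}
and \citet{chen25} use the single order $2\ell+3$. \citet{caihara} recover the sparsest graph on many variables, and \citet{nath} study inference for the latent slopes. These works all rest on low-rank cumulant matrices, which arise from linear mixing of independent sources. Less is known about nonlinear confounding. \citet{wang} allow it but exclude confounded parent--child pairs, and \citet{tramontano} identify coefficients when the graph is given. \citet{janzing} study a nonlinear confounder of two variables with no edge between them, and \citet{pham} give sufficient conditions for orienting some confounded pairs in causal additive models.

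This leaves two questions. 1) For which models, linear or not, do finitely many cumulants identify the structure of a confounded pair? 2) Which orders are needed?

Our main result, Theorem~\ref{th:main}, answers the first question. Let $Z$ be the set of cumulant vectors that a class of models with direction $X\to Y$ can produce. Then
\begin{equation}
\text{the cumulants generically identify the structure}\iff Z\text{ has Lebesgue measure zero}.
\end{equation}
Thus low rank is not essential. Any constraint on the cumulants, whatever its form, detects and orients the edge.

The second question then becomes one of dimension (Theorem~\ref{th:orders}). For linear models we characterize all sufficient sets of orders. This contains the orders used by \citet{chen24}, \citet{schkoda} and \citet{chen25}, and shows that \eqref{eq:srd} cannot be lowered. We obtain a finite order for polynomial models, where the confounders may be dependent, may interact with the cause, and may accompany a nonlinear edge. We also give upper and lower bounds of the same order of magnitude for additive polynomial confounders and for categorical confounders. Theorem~\ref{th:dag} treats more than two observed variables. All proofs are in the appendix.

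\section{Preliminary}

\subsection{Latent-Variable Additive Noise Models}

A \emph{forward model} is
\begin{equation}
X=f(L)+E_X,\qquad Y=\eta X+g(X,L)+E_Y, \label{eq:model}
\end{equation}
where $L$ is a latent random vector, $L,E_X,E_Y$ are independent, and $f,g$ are measurable. The noises $E_X,E_Y$ have infinite support, and all terms have finite moments of the orders we use. The model is \emph{edgeless} if $\eta=0$ and $g$ does not depend on its first argument. A \emph{backward model} is a forward model with the names $X$ and $Y$ exchanged. LvLiNGAM is the case where $f,g$ are linear in $L$ and all sources are independent and non-Gaussian.

A \emph{class} $\M$ is a set of forward models that is closed under changing $\eta$, changing the law of $E_Y$, and multiplying $X$ and $Y$ by nonzero constants. Apart from this, it may restrict $f$, $g$ and the laws of $L$ and $E_X$ in any way.

\subsection{Cumulants}

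As in \citet{chen24}, $\C_{i,j}(X,Y)$ is the joint cumulant of $i$ copies of $X$ and $j$ copies of $Y$, and $\C_k(E)$ is the $k$-th cumulant of $E$. Fix a finite nonempty set of orders $S\subset\{2,3,\dots\}$. Put $K=\max S$, $N=\sum_{k\in S}(k+1)$, and
\[
c(X,Y)=\big(\C_{k-j,j}(X,Y)\big)_{k\in S,\,0\le j\le k}\in\R^N,\qquad \kappa(E)=\big(\C_k(E)\big)_{k\in S}\in\R^S .
\]
The coordinates of order $k$ form \emph{block} $k$. The possible values of $\kappa(E)$ for a noise $E$ form an open set (Lemma~\ref{lem:open}). Let $Z_S(\M)$ be the set of vectors $c(X,Y)$ produced by $\M$. We assume that it is Lebesgue measurable, as it is for all concrete classes below.

\begin{definition}\label{def:id}
The orders $S$ \emph{identify the causal structure} in $\M$ if there is a Borel rule $\rho:\R^N\to\{\to,\leftarrow,\text{none}\}$ with the following properties.
\begin{enumerate}
\item[(i)] For every choice of $f$, $g$ and the laws of $L,E_X$ allowed in $\M$, we have $\rho(c(X,Y))={\to}$ and $\rho(c(Y,X))={\leftarrow}$ for almost every $(\eta,\kappa(E_Y))$.
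\item[(ii)] For every choice of $f$, $g$ and the law of $L$ in an edgeless model, we have $\rho(c(X,Y))=\text{none}$ for almost every $(\kappa(E_X),\kappa(E_Y))$.
\end{enumerate}
\end{definition}

This asks for more than the usual generic identifiability, because $f$, $g$ and the law of $L$ need not be generic. Some exceptions are unavoidable. The edgeless model $X=L+E_X$, $Y=L+E_Y$ becomes a forward model with $\eta=1$ when $L$ and $E_X$ exchange roles \citep{saleh}.

We use three kinds of linear maps. The \emph{swap} $\sigma$ sends $c(X,Y)$ to $c(Y,X)$. The \emph{shear} $T_\eta$ sends $c(X,Y)$ to $c(X,Y+\eta X)$ and has determinant one. Finally, let $v_k(\theta)\in\R^N$ equal $(1,\theta,\dots,\theta^k)$ in block $k$ and zero elsewhere. Let $v_k(\infty)=\sigma v_k(0)$, and put $\iota_\theta u=\sum_{k\in S}u_kv_k(\theta)$ for $u\in\R^S$. Adding an independent pair $(E,\theta E)$ to $(X,Y)$ adds $\iota_\theta\kappa(E)$ to $c$, and adding $(0,E)$ adds $\iota_\infty\kappa(E)$. The binomial theorem and the Vandermonde determinant give
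\begin{equation}
T_\eta\iota_\theta=\iota_{\theta+\eta},\qquad T_\eta\iota_\infty=\iota_\infty,\qquad \sum_{i=1}^{K+1}\iota_{\theta_i}(\R^S)=\R^N\ \text{ for distinct real }\theta_i. \label{eq:span}
\end{equation}

\section{Intuition}

Consider first one linear confounder: $X=L+E_X$ and $Y=\eta X+\lambda L+E_Y$. The determinant $\Phi=\det(\C_{5-i-j,\,i+j})_{0\le i,j\le2}$ vanishes in this model \citep{chen25}. Its partial derivatives are the coefficients of the polynomial
\begin{equation}
\sum_{j=0}^5\frac{\partial\Phi}{\partial \C_{5-j,j}}\,\theta^j=\C_5(E_X)\,\C_5(L)\,\lambda^2\,(\theta-\eta)^2(\theta-\eta-\lambda)^2. \label{eq:grad}
\end{equation}
Up to a constant, this is the square of the quadratic from which \citet{chen24} obtain their two coefficient ratios.

The reason that $\eta$ is a root has nothing to do with determinants. Changing $\C_5(E_X)$ moves $c$ in the direction $v_5(\eta)$ without leaving the model, so every constraint has derivative zero in that direction. The same argument applies to a nonlinear confounder.

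In particular, if $X$ is not a cause of $Y$, then its noise moves the marginal cumulants $\C_k(X)$ and nothing else. No constraint can then be sensitive to them. If $X$ is a cause of $Y$, some constraint must be sensitive to them. Otherwise we could move freely in the directions $v_k(0)$. Changing $\eta$ would turn these into all the directions $v_k(\theta)$, which span $\R^N$, and there would be no constraint at all. The next section makes this argument precise.

\section{Proposed Method}

\subsection{Parameters Estimation}

Call a polynomial $\Phi$ on $\R^N$ \emph{invariant} if $\Phi\ne0$ and $\Phi\circ T_\eta=\Phi$ for all $\eta$. Suppose that some polynomial $\Psi\neq0$ vanishes on $Z_S(\M)$. Then the leading coefficient of $\Psi(T_\eta c)$, as a polynomial in $\eta$, is invariant and also vanishes there (Lemma~\ref{lem:count}).

For $c\in\R^N$, let $\Phi_c(z)$ be the nonzero homogeneous part of lowest degree of $z\mapsto\Phi(c+z)$. Define
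\begin{equation}
\Theta(c)=\Big\{\theta\in\R:\ \sum_{j=0}^k\theta^j\,\frac{\partial\Phi_c}{\partial z_{k-j,j}}\equiv0\ \text{ for all }k\in S\Big\}. \label{eq:theta}
\end{equation}
If $\Phi(c)\neq0$, then $\Theta(c)=\R$. If $\Phi(c)=0$ and $\nabla\Phi(c)\ne0$, the equations are of the kind in \eqref{eq:grad}. Using $\Phi_c$ also covers points where the gradient vanishes, which occur, for instance, when there are fewer confounders than the class allows.

\begin{theorem}\label{th:effect}
Let $\Phi$ be invariant. If $\Phi(c)=0$, then $\Theta(c)$ has at most $K$ elements. In any model \eqref{eq:model} where $g$ depends only on $L$, we have $\eta\in\Theta(c(X,Y))$ for all $\kappa(E_X)$ outside a proper algebraic subset of $\R^S$.
\end{theorem}

Here and in the next theorem, the exceptional set may depend on the other ingredients of the model, which are fixed and arbitrary. Theorem~\ref{th:effect} says that one constraint leaves at most $K$ candidates for the causal coefficient.

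\subsection{Identifiability}

Given an invariant $\Phi$, write $X\rightsquigarrow Y$ if $0\notin\Theta(c(X,Y))$. Equivalently, $\Phi_c$ involves one of the coordinates $\C_k(X)$ at $c=c(X,Y)$. This relation decides both the existence and the direction of the edge.

\begin{theorem}\label{th:crit}
Let $\Phi$ be invariant.
\begin{enumerate}
\item[(a)] In any forward model, $Y\rightsquigarrow X$ fails for all $\kappa(E_Y)$ outside a proper algebraic set. In any edgeless model, $X\rightsquigarrow Y$ also fails for all $\kappa(E_X)$ outside a proper algebraic set.
\item[(b)] In any forward model with $\Phi(c(X,Y))=0$, the relation $X\rightsquigarrow Y$ holds for all but at most $K$ values of $\eta$.
\end{enumerate}
\end{theorem}

Part (a) does not require the model to satisfy the constraint. A misspecified class may therefore miss an edge, but generically it does not produce a false one.

The main theorem removes the need for a polynomial constraint and adds the converse.

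\begin{theorem}\label{th:main}
For every class $\M$ and every finite set $S$ of orders, $S$ identifies the causal structure in $\M$ if and only if $Z_S(\M)$ has Lebesgue measure zero. When it has positive measure, so does the set of cumulant vectors produced by both a forward and a backward model of the class.
\end{theorem}

Let $K^*$ be the least $K$ such that $\{2,\dots,K\}$ identifies the causal structure. In parts (a)--(c) of the next theorem, $L$ has $\ell$ independent coordinates with unknown laws, and $L$ and $E_X$ have finite moments of all orders. Confounders that are polynomial functions of one another and of independent noises fall under part (b) after substitution. Throughout, $d\geq1$.

\begin{theorem}\label{th:orders}
\begin{enumerate}
\item[(a)] If $f$ and $g$ are linear functions of $L$, then $S$ identifies the causal structure if and only if
\begin{equation}
\sum_{k\in S}\max(k-\ell-1,\,0)\ \ge\ \ell+2. \label{eq:lin}
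\end{equation}
\item[(b)] Let $f(L)$ and $g(X,L)$ be polynomials of degree at most $d$. Let $q$ be the number of coefficients in \eqref{eq:model}, and put $D=\ell d^2+d+1$. Then $K^*\le 2D+\lceil\sqrt{2q}\,\rceil$. Moreover, for all coefficients and source moments outside a proper algebraic set, no backward or edgeless model of the class has the same cumulants up to order $2D+\lceil\sqrt{2q}\,\rceil$.
\item[(c)] If $f=\sum_af_a(L_a)$ and $g=\sum_ag_a(L_a)$ with polynomials $f_a,g_a$ of degree at most $d$, then $\ell d\le K^*\le2\ell d+4$. For $\ell=1$ we have $d\le K^*\le d+\lceil\sqrt{8d}\,\rceil+1$.
\item[(d)] If $L$ takes $m$ values and $f,g$ are arbitrary functions of $L$, then $K^*=\sqrt{6m}+O(1)$.
\end{enumerate}
\end{theorem}

For $S=\{2,\dots,K\}$, condition \eqref{eq:lin} says that $K$ is at least \eqref{eq:srd}. For $S=\{K\}$ it says $K\ge2\ell+3$. Sufficiency of these two choices is due to \citet{schkoda} and \citet{chen25}. Part (a) shows that both are optimal. The proof shows that this remains true if the rule only has to succeed when all parameters are generic.

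We next consider $p$ observed variables on an unknown directed acyclic graph (DAG):
\begin{equation}
V_j=\sum_{i\in\pa(j)}b_{ji}V_i+g_j(V_{\pa(j)},L)+E_j,\qquad j=1,\dots,p. \label{eq:dag}
\end{equation}
The $g_j$ are polynomials of degree at most $d$. The variables $L_1,\dots,L_\ell,E_1,\dots,E_p$ are independent with finite moments of all orders, and the $E_j$ have infinite support. The confounding is \emph{additive} if \eqref{eq:dag} has the form $V_j=h_j(V_{\pa(j)})+U_j(L)+E_j$, where we normalize $h_j(0)=0$.

\begin{theorem}\label{th:dag}
There are an integer $K'=K'(p,\ell,d)$ and Borel rules based on the cumulants of $V$ of orders $1,\dots,K'$ such that the following holds. For every DAG, all $g_j$, every law of $L$, and almost every value of the $b_{ji}$ and of the noise moments of order at most $d^pK'$:
\begin{enumerate}
\item[(a)] the rules return the ancestral relations among $V_1,\dots,V_p$;
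\item[(b)] if the confounding is additive, they return the DAG and a finite list containing $(h_1,\dots,h_p)$.
\end{enumerate}
\end{theorem}

Every pair of observed variables may be confounded, and $\ell$ may exceed $p$.

\subsection{Learning Algorithm}

For a class with a polynomial constraint, Theorem~\ref{th:crit} gives the following procedure on $n$ independent observations.

1) Compute an invariant $\Phi$ that vanishes on the class. For the classes in Theorem~\ref{th:orders} this is linear algebra, and it does not involve the data.

2) Evaluate $\Phi$ and all its partial derivatives at the sample version of $c(X,Y)$. Treat values of modulus at most $n^{-1/4}$ as zero.

3) Find the least order at which a nonzero value remains. Declare $X\rightsquigarrow Y$ if some nonzero derivative of that order involves a coordinate $\C_k(X)$.

4) Repeat for $c(Y,X)$. Return an edge if exactly one direction was declared, and no edge otherwise.

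If moments of order $2K$ are finite, each of the finitely many values in step 2 has error $O_P(n^{-1/2})$. Their pattern of zeros is thus recovered with probability tending to one, and the procedure is consistent outside the exceptional sets of Theorem~\ref{th:crit}.

For polynomial models, $\ell$ and $d$ need not be known. Lemma~\ref{lem:count} gives an invariant $\Phi^{(r)}$ that vanishes whenever $X$ and $Y$ are polynomials of degree at most $r$ in $r$ independent variables. At the population level, increase $r$ until $\Phi^{(r)}$ vanishes at both $c(X,Y)$ and $c(Y,X)$, and then apply the criterion. This stops at the latest when $r$ covers the true model. Stopping earlier does no harm, because Theorem~\ref{th:crit} holds for every invariant polynomial.

\section{Examples}

\paragraph{Case 1: linear confounders.}
For $\ell=1,2,3,4,5$, condition \eqref{eq:lin} gives $K^*=4,6,7,8,10$. In the setting of \citet{chen24}, five is the least order that suffices alone, $\{3,4\}$ suffices, and $\{2,3\}$ and $\{2,4\}$ do not. Taking $S$ to contain only even orders accommodates symmetric noise.

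\paragraph{Case 2: a Gaussian confounder with quadratic effects.}
Let $L$ be standard normal, $f=a_1L+b_1L^2$ and $g=a_2L+b_2L^2$. Take $S=\{9\}$ and
\[
\Phi=\det(\C_{9-i-j,\,i+j})_{0\le i,j\le4}.
\]
A shear multiplies this matrix on the two sides by a unitriangular matrix and its transpose, so $\Phi$ is invariant.

To see that $\Phi$ vanishes, suppose $b_1\neq0$. The latent part of $sX+tY$ is $\alpha L+\beta L^2$, where $\alpha$ is linear in $(s,t)$ and $\beta=b_1(s+\theta_0t)$ with $\theta_0=\eta+b_2/b_1$. We have
\[
\log\E e^{\alpha L+\beta L^2}=-\tfrac12\log(1-2\beta)+\frac{\alpha^2}{2(1-2\beta)},
\]
and the part of degree nine is divisible by $\beta^7$. So the confounder contributes to $c$ a combination of $v_9(\theta_0)$, $v_9'(\theta_0)$ and $v_9''(\theta_0)$. The sequence $(\C_{9-j,j})_{j\le8}$ therefore satisfies the recurrence with characteristic polynomial $(\theta-\theta_0)^3(\theta-\eta)$, and $\Phi=0$. The case $b_1=0$ follows by continuity. Since $|S|=1$, the exceptional sets in Theorem~\ref{th:crit} are finite. The criterion thus applies to any noise laws with nonzero ninth cumulants, at almost all scales.

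\paragraph{Case 3: cubic mechanisms.}
\citet{chen24} report experiments, without an identifiability result, in which each of the three edges carries a linear and a cubic term. There are six coefficients, and $Y$ has degrees $9$, $3$ and $1$ in $L$, $E_X$ and $E_Y$. For $S=\{2,\dots,24\}$, the $N=322$ cumulants are polynomials in $6+13\cdot24=318$ numbers. By Theorem~\ref{th:main} they identify the causal structure, however large the cubic terms are.

\section{Discussion and Conclusion}

A finite set of cumulants identifies the structure of a confounded pair exactly when the model confines these cumulants to a null set. The determinantal criteria for LvLiNGAM are instances of this fact, and it applies equally to nonlinear and dependent confounders.

The proofs adapt several classical ideas. Reading source directions from the derivative of a constraint is the idea behind Terracini's lemma. Lemma~\ref{lem:split} is an elementary relative of the decompositions of null sets by \citet{acp}. It generates all directions from two families of moves, as in the Chow--Rashevskii theorem. The converse combines Steinhaus's overlap argument with the Bruhat decomposition of $2\times2$ matrices. Genericity under a group action was proposed as a principle for causal inference by \citet{besserve}.

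Our results have limits. They are generic, and we do not describe the exceptional sets explicitly, as can be done in the linear model. The constraints for nonlinear classes may have high order and degree. We prove only pointwise consistency and have run no simulations. We leave open the exact order in Theorem~\ref{th:orders}(c), and whether Theorem~\ref{th:dag}(b) holds without additivity.

\appendix
\section*{Appendix}

We first prove four lemmas and then the theorems in the order stated. Lebesgue measure is written $|\cdot|$.

\section{Proofs}

\subsection{Auxiliary Lemmas}

\begin{lemma}\label{lem:open}
The vectors of the first $n$ moments of laws on $\R$ with infinite support form an open set. The same holds for cumulants, and for laws with all moments finite.
\end{lemma}

\begin{proof}
Let $\nu$ be such a law, and let $I$ be a bounded open interval containing more than $n$ points of its support. On polynomials of degree at most $n$, the map $P\mapsto(\int_Ix^iP\,d\nu)_{0\le i\le n}$ is invertible, since its matrix is positive definite. Hence every small perturbation of the moments that keeps total mass one is attained by $(1+P1_I)\nu$ with $\sup_I|P|<1$. This is a law with the same support and tails. Moments and cumulants are related by mutually inverse polynomial maps.
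\end{proof}

\begin{lemma}\label{lem:count}
Let $F:\R^n\to\R^N$ be a polynomial map and $Z\subset\R^N$.
\begin{enumerate}
\item[(i)] If $Z\subset F(\R^n)$ and $n<N$, then a nonzero polynomial vanishes on $Z$, and so $|Z|=0$.
\item[(ii)] If $Z\supset F(\Omega)$ for a nonempty open $\Omega$, and $dF$ is onto at some point of $\R^n$, then $Z$ has an interior point.
\item[(iii)] If $Z$ is stable under shears and a polynomial $\Psi\ne0$ vanishes on $Z$, then the leading coefficient $\Phi(c)$ of $\Psi(T_\eta c)$ in $\eta$ is invariant and vanishes on $Z$.
\item[(iv)] For each $r$ there are $K$ and an invariant $\Phi^{(r)}$, for $S=\{2,\dots,K\}$, that vanishes at $c(X,Y)$ whenever $X,Y$ are polynomials of degree at most $r$ in $r$ independent variables with all moments finite.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Any $N>n$ polynomials in $n$ variables are algebraically dependent. The relations $\Psi\circ F=0$ of a given degree are the solutions of a linear system.

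(ii) Some $N\times N$ minor of $dF$ is a nonzero polynomial, so it is nonzero at a point of $\Omega$. There $F$ is a submersion.

(iii) For $c\in Z$, $\Psi(T_\eta c)$ is zero for all $\eta$, so $\Phi(c)=0$. Comparing leading coefficients in $\Psi(T_\eta T_tc)=\Psi(T_{\eta+t}c)$ gives $\Phi(T_tc)=\Phi(c)$.

(iv) The vector $c(X,Y)$ is a polynomial function of $2\binom{2r}{r}$ coefficients and $r^2K$ moments, whereas $N=(K^2+3K-4)/2$. The set of these vectors is stable under shears. Apply (i) and (iii) with $K$ large.
\end{proof}

\begin{lemma}\label{lem:theta}
Let $\Phi$ be invariant, $c_0\in\R^N$ and $\theta,\eta\in\R$.
\begin{enumerate}
\item[(i)] $\theta\in\Theta(c_0+\iota_\theta u)$ for all $u$ outside a proper algebraic subset of $\R^S$.
\item[(ii)] $\Theta(T_\eta c_0)=\Theta(c_0)+\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:theta}, $\theta\in\Theta(c)$ means that the directional derivative $\partial_v\Phi_c$ is the zero polynomial for each $v=v_k(\theta)$.

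(i) Let $\mathcal A=c_0+\iota_\theta(\R^S)$. Since $\Phi\ne0$, some partial derivative of $\Phi$ is not identically zero on $\mathcal A$. Choose one of least order $m\geq0$, and let $c\in\mathcal A$ lie outside its zero set. Then $\Phi_c$ has degree $m$. If $m=0$, then $\Theta(c)=\R$. If $m\geq1$, every derivative $\partial^\alpha\Phi$ of order $m-1$ vanishes on $\mathcal A$. Since $v$ is parallel to $\mathcal A$, we get $\partial^\alpha\partial_v\Phi_c=\partial_v\partial^\alpha\Phi(c)=0$. As $\partial_v\Phi_c$ is homogeneous of degree $m-1$, it is zero.

(ii) The identity $\Phi(T_\eta c_0+T_\eta z)=\Phi(c_0+z)$ gives $\Phi_{T_\eta c_0}\circ T_\eta=\Phi_{c_0}$. Now use $T_\eta v_k(\theta)=v_k(\theta+\eta)$.
\end{proof}

\begin{lemma}\label{lem:split}
Every Borel null set $B_0\subset\R^N$ has a Borel subset $A$ such that, for \emph{every} $c\in\R^N$,
\[
|\{u\in\R^S:c+\iota_0u\in A\}|=0\qquad\text{and}\qquad|\{\eta\in\R:T_\eta c\in B_0\setminus A\}|=0.
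\]
\end{lemma}

\begin{proof}
For a Borel set $B$, define the Borel sets
\[
\mathsf PB=\{c\in B:|\{u:c+\iota_0u\in B\}|>0\},\qquad \mathsf QB=\{c\in B:|\{\eta:T_\eta c\in B\}|>0\}.
\]
If $c+\iota_0u\in B\setminus\mathsf PB$ for some $u$, then $\{u:c+\iota_0u\in B\}$ is null by translation invariance. Hence $\{u:c+\iota_0u\in B\setminus\mathsf PB\}$ is null for every $c$. In the same way, $\{\eta:T_\eta c\in B\setminus\mathsf QB\}$ is null for every $c$.

Put $B_{n+1}=\mathsf Q\mathsf PB_n$. We claim that $B_{K+1}$ is empty. Given $c_0$, define $c_i=T_{\eta_i}c_{i-1}+\iota_0u_i$. If $c_0\in B_n$ with $n\geq1$, then $T_{\eta_1}c_0\in\mathsf PB_{n-1}$ for a set of $\eta_1$ of positive measure. For each such $\eta_1$, we have $c_1\in B_{n-1}$ for a set of $u_1$ of positive measure. By induction and Tonelli's theorem,
\begin{equation}
|\{(\eta_1,u_1,\dots,\eta_n,u_n):c_n\in B_0\}|>0\qquad\text{for all }c_0\in B_n. \label{eq:walk}
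\end{equation}
On the other hand, \eqref{eq:span} gives
\[
c_n=T_{\eta_1+\dots+\eta_n}c_0+\sum_{i=1}^n\iota_{\theta_i}u_i,\qquad\theta_i=\eta_{i+1}+\dots+\eta_n.
\]
Let $n=K+1$. For almost every $(\eta_1,\dots,\eta_n)$ the $\theta_i$ are distinct, and then $(u_1,\dots,u_n)\mapsto c_n$ is an affine map onto $\R^N$. The preimage of $B_0$ under such a map is null. So the set in \eqref{eq:walk} is null for every $c_0$, which proves the claim.

Take $A=\bigcup_{n=0}^{K}(B_n\setminus\mathsf PB_n)$. By the claim, $B_0\setminus A=\bigcup_{n=0}^K(\mathsf PB_n\setminus\mathsf Q\mathsf PB_n)$. Both assertions now follow from the first paragraph.
\end{proof}

\subsection{Proof of Theorem \ref{th:effect}}

If $\Phi(c)=0$, then $\Phi_c$ is not constant. Some $\partial\Phi_c/\partial z_{k-j,j}$ therefore contains a monomial with nonzero coefficient. The coefficient of that monomial in \eqref{eq:theta} is a nonzero polynomial in $\theta$ of degree at most $K$, and it vanishes on $\Theta(c)$.

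If $g$ depends only on $L$, then $c(X,Y)=c_0+\iota_\eta\kappa(E_X)$, where $c_0$ does not depend on the law of $E_X$. Apply Lemma~\ref{lem:theta}(i). \qed

\subsection{Proof of Theorem \ref{th:crit}}

In a forward model, put $c_0=c(X,g(X,L))$. This vector depends on neither $\eta$ nor the law of $E_Y$. Since $E_Y$ is independent of $(X,L)$,
\begin{equation}
c(X,Y)=T_\eta\big(c_0+\iota_\infty\kappa(E_Y)\big),\qquad c(Y,X)=\sigma T_\eta c_0+\iota_0\kappa(E_Y). \label{eq:fw}
\end{equation}
In an edgeless model,
\begin{equation}
c(X,Y)=c(f(L),g(L))+\iota_0\kappa(E_X)+\iota_\infty\kappa(E_Y). \label{eq:none}
\end{equation}
Part (a) follows from these identities and Lemma~\ref{lem:theta}(i) with $\theta=0$.

For (b), let $c_1=c_0+\iota_\infty\kappa(E_Y)$. Invariance gives $\Phi(c_1)=0$. By Lemma~\ref{lem:theta}(ii), $0\in\Theta(T_\eta c_1)$ if and only if $-\eta\in\Theta(c_1)$. By Theorem~\ref{th:effect}, this holds for at most $K$ values of $\eta$. \qed

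\subsection{Proof of Theorem \ref{th:main}}

Write $Z=Z_S(\M)$.

1) Sufficiency. Let $B_0\supset Z$ be a Borel null set, and take $A$ from Lemma~\ref{lem:split}. Define
\[
\rho(c)=\begin{cases}\to&\text{if }c\in A\text{ and }\sigma c\notin A,\\ \leftarrow&\text{if }c\notin A\text{ and }\sigma c\in A,\\ \text{none}&\text{otherwise.}\end{cases}
\]
Consider a forward model of $\M$, and use \eqref{eq:fw}. For each $\kappa(E_Y)$, the vector $c(X,Y)$ lies in $B_0$ for all $\eta$, and hence in $A$ for almost all $\eta$. For each $\eta$, the vector $c(Y,X)$ lies outside $A$ for almost all $\kappa(E_Y)$. Fubini's theorem gives Definition~\ref{def:id}(i).

In an edgeless model, \eqref{eq:none} shows that $c(X,Y)\notin A$ for almost all $\kappa(E_X)$, and that $c(Y,X)\notin A$ for almost all $\kappa(E_Y)$. This gives (ii).

2) Necessity. Suppose $|Z|>0$. Invertible linear maps of $(X,Y)$ act linearly and continuously on $\R^N$. The closure properties of a class show that $Z$ is preserved by every map $(x,y)\mapsto(ax,by+\eta x)$ with $ab\ne0$. For $\varepsilon\ne0$, let
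\[
G(x,y)=(x+\varepsilon y,\,y),\qquad G_1(x,y)=(x,\,(x-y)/\varepsilon),\qquad G_2(x,y)=(x,\,x+\varepsilon y).
\]
Then $G=G_1\sigma G_2$ and $G_1Z=G_2Z=Z$, so
\[
Z\cap GZ=G_1(Z\cap\sigma Z).
\]
Choose a compact $Q\subset Z$ with $|Q|>0$ and an open $O\supset Q$ with $|O|<2|Q|$. For small $\varepsilon$ we have $GQ\subset O$. Also $|GQ|=|Q|$, because $G=\sigma T_\varepsilon\sigma$. Thus $|Q\cap GQ|>0$, and therefore $|Z\cap\sigma Z|>0$. This is the last assertion of the theorem.

Now suppose that $\rho$ satisfies Definition~\ref{def:id}(i). Let $B$ be any Borel subset of $Z$ on which $(\rho(c),\rho(\sigma c))\ne(\to,\leftarrow)$. Fix $c\in\R^N$, and put $c_{\eta,u}=T_\eta c+\iota_\infty u$. If $c_{\eta_0,u_0}\in Z$, it is produced by a model of $\M$. By Lemma~\ref{lem:open} and \eqref{eq:fw}, varying the edge coefficient and the law of $E_Y$ in that model produces $c_{\eta,u}$ for all $(\eta,u)$ in a neighborhood of $(\eta_0,u_0)$. By (i), $c_{\eta,u}\notin B$ almost everywhere in this neighborhood. Countably many such neighborhoods cover $\{(\eta,u):c_{\eta,u}\in Z\}$. Hence $\{(\eta,u):c_{\eta,u}\in B\}$ is null for every $c$.

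Each map $c\mapsto c_{\eta,u}$ preserves measure, so integrating over $c$ gives $|B|=0$. Consequently $\rho={\to}$ almost everywhere on $Z$, and $\rho={\leftarrow}$ almost everywhere on $\sigma Z$. This contradicts $|Z\cap\sigma Z|>0$. \qed

\subsection{Proof of Theorem \ref{th:orders}}

By Theorem~\ref{th:main}, we must decide when $Z=Z_S(\M)$ is null. For $S=\{2,\dots,K\}$ we have $N=(K^2+3K-4)/2=\binom K2+2(K-1)=\binom{K+2}2-3$.

\paragraph{Part (a).}
Put $n_k=\max(k-\ell-1,0)$ and
\[
F(\theta,u)=\sum_{a=0}^\ell\iota_{\theta_a}u_a+\iota_\infty u_\infty,\qquad \theta\in\R^{\ell+1},\quad u_0,\dots,u_\ell,u_\infty\in\R^S.
\]
Then $Z$ lies in the image of $F$; a latent variable that does not affect $X$ contributes to $u_\infty$. Replace the blocks with $k\le\ell+1$ by free coordinates. The resulting map has $\ell+1+N-\sum_kn_k$ arguments, and its image still contains $Z$. Under \eqref{eq:lin}, Lemma~\ref{lem:count}(i) gives $|Z|=0$.

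Suppose instead that $\sum_kn_k\le\ell+1$. The models with $\eta=\theta_0$, $f=\sum_aL_a$ and $g=\sum_a(\theta_a-\theta_0)L_a$ show that $Z$ contains the image under $F$ of an open set. Choose distinct $\theta_a$, and disjoint sets $J_k\subset\{0,\dots,\ell\}$ of sizes $n_k$. Let $u_{a,k}=1$ if $a\in J_k$, and $u_{a,k}=0$ otherwise. At this point, the image of $dF$ contains $v_k(\infty)$, all $v_k(\theta_a)$, and the derivatives $v_k'(\theta_a)$ for $a\in J_k$.

A linear form on block $k$ corresponds to a polynomial of degree at most $k$, namely its value at $v_k(\theta)$. If the form annihilates the vectors just listed, this polynomial has degree at most $k-1$ and at least $\ell+1+n_k\ge k$ roots counted with multiplicity. It is therefore zero. So $dF$ is onto, and $|Z|>0$ by Lemma~\ref{lem:count}(ii).

In this second case, no rule succeeds even when all parameters are generic. Indeed, restrict to latent variables with infinite support. The coefficients and source cumulants then range over an open set, and still $|Z\cap\sigma Z|>0$. Any Borel rule therefore errs on $c$ or on $\sigma c$ for a set of $c\in Z$ of positive measure. By Sard's theorem and the local normal form of a submersion, the corresponding parameters have positive measure.

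\paragraph{Part (b).}
The variables $X$ and $Y$ have degree at most $d^2$ in each $L_a$, at most $d$ in $E_X$, and at most one in $E_Y$. Hence $c=F(\omega)$, where $F$ is a polynomial map and $\omega$ consists of $q$ coefficients and $DK$ moments. For $K=2D+\lceil\sqrt{2q}\,\rceil$,
\[
2N-2DK=K(K-2D)+3K-4>2q.
\]
By Lemma~\ref{lem:count}(i), $Z$ is null and its Zariski closure $\bar Z$ is not $\R^N$.

A backward or edgeless model of the class can match $F(\omega)$ only if $\sigma F(\omega)\in\bar Z$. This is an algebraic condition on $\omega$. Suppose that it held for all $\omega$. Then $\sigma\bar Z\subset\bar Z$, and so $\sigma\bar Z=\bar Z$. The set $\bar Z$ is stable under shears. It is also stable under adding $\iota_\infty u$, since for $c\in Z$ we have $c+\iota_\infty u\in Z$ for an open set of $u$. It would then be stable under adding $\iota_0u$, and hence every $\iota_\theta u$. By \eqref{eq:span} we would get $\bar Z=\R^N$, a contradiction.

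\paragraph{Part (c).}
Constant terms do not affect $c$. So $c$ is a polynomial function of $2\ell d+1$ coefficients and $(\ell d+2)K$ moments. For $K=2\ell d+4$ we have $N-(\ell d+2)K=3\ell d+4>2\ell d+1$, which gives the upper bound.

For the lower bound, let $2\le K<\ell d$. Take $\eta=0$, $f_a(t)=t$ and $g_a(t)=at^d$ for $a=1,\dots,\ell$. Fix the noises, and view $c$ as a polynomial function $F$ of the moments of the $L_a$. The cumulants of the pairs $(L_a,aL_a^d)$ add. At the point where all moments are zero, each of these cumulants has the same differential as the corresponding moment. A linear form annihilating the image of $dF$ at that point thus corresponds to a polynomial $\phi(x,y)$ of degree at most $K$ with $\phi(t,at^d)\equiv0$ for all $a$. Such a $\phi$ is divisible by $\prod_a(y-ax^d)$, which has degree $\ell d>K$. So $\phi=0$, and Lemmas~\ref{lem:open} and \ref{lem:count}(ii) give $|Z|>0$.

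Now let $\ell=1$ and $K=d+r$. The curve $t\mapsto(f(t),g(t))$ lies in the zero set of a nonzero polynomial $P$ of degree at most $d$, since a general complex line meets it in at most $d$ points. Regard the moments of $(f(L),g(L))$ as a linear form on polynomials of degree at most $K$. This form sends $1$ to $1$, and it vanishes on $P\psi$ whenever $\deg\psi\le r$. For fixed $f,g$ it therefore lies in an affine space of dimension $N+2-\binom{r+2}2$. Now let the $2d$ coefficients, the $2(K-1)$ noise cumulants and $\eta$ vary. It follows that $Z$ lies in a semialgebraic set of dimension at most
\[
N+4d+2r+1-\binom{r+2}2=N+4d-\frac{r(r-1)}2.
\]
This is less than $N$ for $r=\lceil\sqrt{8d}\,\rceil+1$.

\paragraph{Part (d).}
Up to translation, the law of $(f(L),g(L))$ has $3m-3$ parameters. Adding $\eta$ and $2(K-1)$ noise cumulants shows that $|Z|=0$ when $\binom K2>3m-2$.

For the lower bound we use the planar case of the theorem of \citet{ah}: if $K\ge5$ and $\binom{K+2}2\le3m$, then no nonzero polynomial of degree at most $K$ vanishes, together with its gradient, at $m$ general points $z_1,\dots,z_m$ of the plane. General points may be taken real.

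Fix the noises and $\eta=0$. Map the atoms $z_i$ of $(f(L),g(L))$ and their positive probabilities to the moments of orders $1,\dots,K$. A linear form annihilating the image of the differential is a polynomial $\phi$ with no constant term, with $\nabla\phi(z_i)=0$ and $\phi(z_1)=\dots=\phi(z_m)$. The quoted theorem shows that $\phi$ is constant, and hence zero. So these moments fill an open set, and $|Z|>0$. The two bounds give $K^*=\sqrt{6m}+O(1)$. \qed

\subsection{Proof of Theorem \ref{th:dag}}

The conditions on moments that define the rules below are semialgebraic, by the Tarski--Seidenberg theorem. In particular they are Borel, and Fubini's theorem applies to them.

\paragraph{Part (a).}
Each $V_j$ is a polynomial of degree at most $d^p$ in $p+\ell$ independent variables. Lemma~\ref{lem:count}(iv) gives one invariant $\Phi$ that vanishes at all $c(V_i,V_j)$ in all models \eqref{eq:dag}.

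If $i\in\pa(j)$, changing $b_{ji}$ applies a shear to $c(V_i,V_j)$. As in the proof of Theorem~\ref{th:crit}(b), $V_i\rightsquigarrow V_j$ holds for all but finitely many $b_{ji}$. If $i\neq j$ is not an ancestor of $j$, then $E_i$ is independent of $(V_i-E_i,V_j)$. By Lemma~\ref{lem:theta}(i), $V_i\rightsquigarrow V_j$ then fails for almost all $\kappa(E_i)$. So, almost everywhere, the relation $\rightsquigarrow$ contains every edge and only ancestral pairs. Its transitive closure is the ancestral relation.

\paragraph{Part (b).}
Use (a) to number the variables in a causal order. Let $\mathcal H$ be the space of tuples $h'=(h'_1,\dots,h'_p)$ in which $h'_j$ is a polynomial in $v_1,\dots,v_{j-1}$ of degree at most $d$ without constant term. The map $\tau_{h'}(v)=v-h'(v)$ has a polynomial inverse of degree at most $d^{p-1}$. The models with this causal order are given by $\tau_h(V)=U(L)+E$ with $h\in\mathcal H$. A nonzero polynomial cannot vanish on a product of infinite sets. Conditioning on $L$ therefore shows that
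\begin{equation}
\E\,\psi(V)^2>0\quad\text{for every polynomial }\psi\ne0. \label{eq:dense}
\end{equation}

Let $\Delta=d^p$, and let $C$ be $(p+\ell)\Delta$ plus the number of coefficients of $h$ and $U$. Put
\[
M=Cd+1,\qquad K=d(2M^2\Delta+1).
\]
Let $\mathcal P$ be the space of polynomials in $v$ of degree at most $K$, and define $\mu\in\mathcal P^*$ by $\mu(\phi)=\E\phi(V)$. Then $\mu$ is a polynomial function of at most $CK$ coefficients and source moments. The Zariski closure $Z_0$ of the image of this function has dimension at most $CK$.

We use the following fact \citep[Section 3.3]{bcr}. The singular locus of a nonempty real algebraic set $A$ is an algebraic set of smaller dimension. At every other point of $A$, the differentials of the polynomials vanishing on $A$ form a space of codimension $\dim A$.

Let $Z_{r+1}$ be the singular locus of $Z_r$. For $\mu\in Z_r\setminus Z_{r+1}$, let $\mathcal N(\mu)\subset\mathcal P$ be the space of differentials at $\mu$ of the polynomials vanishing on $Z_r$. Its codimension is at most $CK$. Writing $e_i$ for the $i$-th unit vector, call $h'\in\mathcal H$ a \emph{candidate} if
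\begin{equation}
a\longmapsto\E\,\phi\big(\tau_{h'}^{-1}(\tau_{h'}(V)+ae_i)\big)\ \text{ is constant for all }i\text{ and all }\phi\in\mathcal N(\mu). \label{eq:cand}
\end{equation}
This condition involves only moments of $V$ of order at most $K\Delta$.

\emph{Step 1: the true $h$ is a candidate for almost all noise moments.}
Fix $i$, and fix everything except the vector $u$ of the first $K\Delta$ moments of $E_i$. Then $\mu=\mu_u$ is an affine function of $u$. Let $r$ be the largest index such that $\mu_u\in Z_r$ for all real $u$. For $u$ outside a proper algebraic set, $\mu_u\notin Z_{r+1}$. Every polynomial vanishing on $Z_r$ vanishes on the whole affine family. Hence $\mu_{u'}(\phi)=\mu_u(\phi)$ for all $u'$ and all $\phi\in\mathcal N(\mu_u)$. Taking $u'$ to be the moments of $E_i+a$ gives \eqref{eq:cand} for $h$ and this $i$.

\emph{Step 2: every model has finitely many candidates.}
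Suppose not, and let $j$ be the least index for which $h'_j$ takes infinitely many values among the candidates. Restrict to infinitely many candidates with the same $h'_1,\dots,h'_{j-1}$ and distinct $h'_j$. In the common coordinates $w_m=v_m-h'_m(v)$, $m<j$, write $h'_j(v)=H(w)$. These polynomials $H$ are distinct, have degree at most $\Delta$, and vanish at $0$.

The coefficient in $H$ of some nonconstant monomial thus takes infinitely many values. Let $w_i$ divide that monomial, and expand $H$ in powers of $w_i$. Let $k\ge1$ be the largest exponent whose coefficient takes infinitely many values. By the pigeonhole principle, there are $M$ candidates with
\[
H_r=H_*+\gamma_r\,w_i^k+(\text{lower powers of }w_i),\qquad r=1,\dots,M.
\]
Here $H_*$ collects the higher powers of $w_i$ and is common to all $r$, and the $\gamma_r$ are distinct polynomials in the other coordinates of $w$. Define
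\[
\phi_{r,t}=w_i^t\prod_{r'\ne r}\big(v_j-H_*-\gamma_{r'}w_i^k\big)^2,\qquad1\le r\le M,\quad1\le t\le2M(M-1)\Delta+1.
\]
As a polynomial in $v$, each $\phi_{r,t}$ has degree at most $dt+2Md\Delta\le K$. The number of pairs $(r,t)$ is $2M^2(M-1)\Delta+M=CK+1$.

Apply the substitution in \eqref{eq:cand} for candidate $s$ and index $i$. It adds $a$ to $w_i$, and it fixes $v_j-H_s$ and the other coordinates of $w$. So $v_j-H_*-\gamma_{r'}w_i^k$ becomes $(\gamma_s-\gamma_{r'})a^k$ plus lower powers of $a$. The expectation of $\phi_{r,t}$ becomes a polynomial in $a$ of degree at most $t+2k(M-1)$, and its coefficient in that degree is
\[
\E\prod_{r'\ne r}(\gamma_s-\gamma_{r'})^2.
\]
This is zero for $r\ne s$, and it is positive for $r=s$ by \eqref{eq:dense}.

Take $\phi=\sum\lambda_{r,t}\phi_{r,t}$ with coefficients not all zero. Choose $\lambda_{s,t}\ne0$ with $t$ as large as possible. For candidate $s$, the function in \eqref{eq:cand} then has a nonzero coefficient at $a^{t+2k(M-1)}$, so $\phi\notin\mathcal N(\mu)$. Thus $\mathcal N(\mu)$ has codimension at least $CK+1$, a contradiction.

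Steps 1 and 2 give the finite list. They also apply to each initial segment $V_1,\dots,V_j$, with $j$ in place of $p$.

\emph{Step 3: the edges.}
Fix $i<j$. For $t\in\R$, the vector $(V_1,\dots,V_{j-1},V_j+tV_i)$ follows a model of the same form, with $h_j$ replaced by $h_j+tv_i$. Let $\Lambda(t)$ be the set of coefficients of the monomial $v_i$ in $h'_j$, as $h'$ ranges over the candidates for this vector. It is finite by Step 2. Declare the edge $i\to j$ absent if and only if $t\in\Lambda(t)$ for almost every $t$. The set of such $t$ is semialgebraic, so this just says that it is dense.

If the edge is absent, the true coefficient is $t$. For each $t$, Step 1 gives $t\in\Lambda(t)$ for almost all noise moments. By Fubini's theorem, the edge is declared absent for almost all noise moments.

If the edge is present, fix everything except $b=b_{ji}$, and write $\Lambda_b$ for $\Lambda$. Then $\Lambda_b(t)=\Lambda_0(b+t)$. The edge is therefore declared absent only if $s-b\in\Lambda_0(s)$ for almost every $s$. If this held for an infinite sequence of distinct values of $b$, some $\Lambda_0(s)$ would be infinite. So the rule errs for only finitely many $b$.

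Finally, let $K'$ be the largest order used in (a) and for the $p$ initial segments in (b). It depends only on $p$, $\ell$ and $d$. \qed

\end{document}
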